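# Necessary and Sufficient Lyapunov Conditions and Sharp Settling Times for Deterministic and Stochastic Fixed-time Stability of Discrete-time Systems

Claude

*Autonomous unpublished manuscript*

**Abstract—**This paper characterizes fixed-time stability of autonomous discrete-time (DT) systems whose dynamics are continuous in the state. For deterministic systems, the property is equivalent to a cycle of one-step inequalities among $m$ continuous Lyapunov functions, which need not be radially unbounded. The case $m=1$ contains the two-power condition of Tatari and Modares. The least possible $m$ is the settling time near the origin, and no order-preserving comparison system can use fewer functions. The functions can be chosen to give the exact settling time of every state. For the two-power condition with fixed exponents, the worst-case settling time is found in closed form, up to an error that stays bounded as the gain tends to zero. Under independent identically distributed noise, fixed-time stability in probability is equivalent to the same inequalities, each holding with probability bounded away from zero, and the least $m$ is again determined. Finally, when the two-power condition holds in expectation, the worst-case expected settling time is computed exactly. It is larger than the deterministic one, but by at most one step.

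**Index Terms—**Converse Lyapunov theorems, discrete-time systems, fixed-time stability, stochastic systems.

## I. Introduction

Lyapunov's method replaces the computation of trajectories by an inequality that involves the dynamics only once. Its usefulness for a given stability notion depends on whether every stable system satisfies such an inequality, and on how much the resulting estimates lose. The second question matters most when a controller or an estimator must meet a deadline.

Finite-time stability [1] requires exact arrival at the equilibrium. Fixed-time stability [2] also requires a bound on the arrival time that is common to all initial states. For DT systems, finite-time stability was studied in [3], and fixed-time stability by Tatari and Modares [4] and by Lee and Haddad [5]. Stochastic versions appear in [4], [6], [7]. The main theorem of [4] derives fixed-time stability of $y(k+1)=F(y(k))$ from

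$$V(F(y))-V(y)\le-\min\{V(y),\,h(V(y))\},\qquad h(v)=\alpha\max\{v^{r_1},v^{r_2}\},\tag{1}$$

where $0<\alpha<1$ and $0<r_1<1<r_2$. It states the settling-time bound

$$\big\lfloor\alpha^{\frac1{1-r_1}}(1-\alpha^{\frac1{1-r_1}})\big\rfloor+\big\lfloor\alpha^{-1}(\alpha^{\frac1{1-r_2}}-1)\big\rfloor+3.\tag{2}$$

The closest later work is by Rubaiyat and Poveda. In [8] they allow every continuous positive definite $h$ whose scalar comparison system dies out in a fixed number of steps. In [9] they show that these one-step conditions miss even linear deadbeat systems. They obtain a converse theorem by adding a multi-step condition which, without inputs, reads $V(F^N(y))=0$ for all $y$. Checking it amounts to checking fixed-time convergence directly.

For stochastic systems, bounded expected hitting times are characterized by Foster's criterion [10]. When the target is a non-isolated point, however, Foster's function is necessarily discontinuous there.

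In this paper, we give conditions that involve one step and continuous functions only, and that are necessary and sufficient for systems continuous in the state.

1. Theorem 1 extends (1) to a cycle of $m$ inequalities that characterizes fixed-time stability. It identifies the least $m$ among all order-preserving comparison systems and recovers the settling time of each state.
2. Theorem 2 shows that, for fixed exponents and $\alpha\to0$, the best bound under (1) is $C(\frac1\alpha-\frac12\ln\frac1\alpha)+O(1)$, where $C=\frac1{1-r_1}+\frac1{r_2-1}$. In comparison, (2) has order $\alpha^{-r_2/(r_2-1)}$. For some parameters (2) is also invalid (Example 1).
3. Theorem 3 characterizes fixed-time stability in probability, again with the least $m$.
4. Theorem 4 gives the exact worst-case expected settling time when (1) holds in expectation. It covers a class of convex-concave rates.

Several tools are borrowed. Vector Lyapunov functions go back to Bellman [11], and our cycle unrolls a finite-step Lyapunov function in the sense of [12]. Decrease with positive probability is the variant rule of probabilistic verification [13], [14]. Concave rescaling is the idea behind the variable drift theorem [15]. The expansion in Theorem 2 uses the classical method for iterated maps [16, Ch. 8].

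Section II treats deterministic systems, and Section III the settling time under (1). Section IV treats stochastic systems. Section V gives examples.

**Notations:** $\mathbb R_+=[0,\infty)$, $[x]_+=\max\{x,0\}$, and $F^k$ is the $k$-th iterate of $F$. Vector inequalities are componentwise. For $v\in\mathbb R_+^m$, $\operatorname{supp}v=\{i:v_i>0\}$. The vector $\mathbf 1_S$ is the indicator of $S\subseteq\{1,\dots,m\}$, and $\mathbf 1$ is the vector of ones. A function with values in $\mathbb R_+$ or $\mathbb R_+^m$ is *positive definite* if it vanishes at the origin and nowhere else. $\mathbb P_y$ and $\mathbb E_y$ refer to the initial state $y$.

## II. Characterization of Fixed-time Stability for Deterministic Discrete-time Systems

Let $\mathcal D\subseteq\mathbb R^n$ be an open set containing the origin, and let

$$y(k+1)=F(y(k)),\tag{3}$$

where $F:\mathcal D\to\mathcal D$ is continuous and $F(0)=0$. The settling time is $K(y)=\inf\{k\ge0:F^k(y)=0\}$.

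**Definition 1** *(Fixed-time stability).* System (3) is fixed-time stable on $\mathcal D$ if the origin is Lyapunov stable and $K$ is bounded on $\mathcal D$. Its *local settling time* $m_0$ is the least $m\ge1$ such that $F^m$ vanishes near the origin.

**Remark 1.** Boundedness of $K$ implies Lyapunov stability, since only finitely many continuous iterates are nonzero. The global property is the case $\mathcal D=\mathbb R^n$. The local property is covered too: if $F^N=0$ on an open ball $B$ about the origin, then $\{y:F^k(y)\in B,\ 0\le k<N\}$ is open and forward invariant.

**Definition 2** *(Nilpotent map).* A map $\Gamma:\mathbb R_+^m\to\mathbb R_+^m$ is called nilpotent if it is order-preserving and some iterate of it vanishes identically. Continuity is not required. We put

$$\tau(v)=\min\{k\ge0:\Gamma^k(v)=0\},\qquad N_\Gamma=\max_v\tau(v).$$

For $m=1$ this is the extinction property of [8]. A nilpotent map satisfies $\Gamma(0)=0$, its function $\tau$ is order-preserving, and

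$$v\ne0,\quad w\le\Gamma(v)\quad\Longrightarrow\quad\tau(w)\le\tau(v)-1.\tag{4}$$

**Definition 3** *(Admissible rate).* A continuous $\gamma:\mathbb R_+\to\mathbb R_+$ is admissible if $v-\gamma(v)$ is nondecreasing and there are $0<a<v_*$ such that $\gamma$ is zero on $[0,a]$, strictly increasing on $[a,v_*]$, and equal to a constant $M$ on $[v_*,\infty)$.

An admissible rate is 1-Lipschitz. It is nilpotent, with $N_\gamma\ge2$, because $\gamma(v)\le\min\{M,[v-a]_+\}$ and $M>0$.

The rate associated with (1) is

$$\gamma_\alpha(v)=\max_{0\le w\le v}[w-h(w)]_+,\qquad a=\alpha^{\frac1{1-r_1}},\qquad v_*=\max\big\{1,(\alpha r_2)^{-\frac1{r_2-1}}\big\}.\tag{5}$$

The function $w-h(w)$ is nonpositive on $[0,a]$. It is strictly increasing and convex on $[a,1]$, strictly increasing and concave on $[1,v_*]$, and decreasing afterwards. Since $h$ is increasing, $\gamma_\alpha$ is admissible. Condition (1) implies $V(F(y))\le\gamma_\alpha(V(y))$.

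Write $N_\alpha=N_{\gamma_\alpha}$. A step from $v\le1$ lowers $v$ by at most $\alpha$, so

$$N_\alpha\ge1/\alpha.\tag{6}$$

Two lemmas are needed. The first limits what $m$ functions can certify near the origin.

**Lemma 1.** *For every nilpotent $\Gamma$ on $\mathbb R_+^m$ there is $\varepsilon>0$ with the following property. If $v(0),\dots,v(m)\in\mathbb R_+^m$ satisfy*

$$v(k)\le\varepsilon\mathbf 1,\qquad\operatorname{supp}v(k+1)\subseteq\operatorname{supp}\Gamma(v(k)),\qquad0\le k<m,$$

*then $v(m)=0$. In particular, a scalar nilpotent map vanishes near zero.*

**Proof.** For each $S$, the function $t\mapsto\tau(t\mathbf 1_S)$ is nondecreasing and integer-valued. Choose $\varepsilon$ so that, for every $S$, it equals a constant $\rho(S)$ on $(0,\varepsilon]$. The set map $\Phi(S)=\operatorname{supp}\Gamma(\varepsilon\mathbf 1_S)$ preserves inclusion, and $\Phi(\emptyset)=\emptyset$.

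Let $S\neq\emptyset$. For small $t>0$ we have $t\mathbf 1_{\Phi(S)}\le\Gamma(\varepsilon\mathbf 1_S)$, so (4) gives $\rho(\Phi(S))<\rho(S)$. Thus $\Phi(S)\ne S$. The sets $S_k=\Phi^k(\{1,\dots,m\})$ therefore decrease strictly until they are empty, and $S_m=\emptyset$. By induction, $\operatorname{supp}v(k)\subseteq S_k$. $\square$

**Lemma 2.** *Let $\gamma$ be admissible and $N=N_\gamma$. Then $N=\tau(v_*)$, and there are $0=a_0<a_1=a<\dots<a_{N-1}<v_*$ with*

$$\gamma(a_k)=a_{k-1}\quad(1\le k\le N-1),\qquad a_{N-2}<M\le a_{N-1}.$$

*There is also an increasing homeomorphism $\psi:[0,N-1]\to[0,a_{N-1}]$ with*

$$\gamma(\psi(t))=\psi([t-1]_+).\tag{7}$$

**Proof.** The function $\tau$ is nondecreasing and equals $1+\tau(M)$ on $[v_*,\infty)$. Hence $\tau(v_*)=N$ and $\tau(M)=N-1$. For $k<N$, the set $\{\tau\le k\}$ is a closed interval $[0,a_k]$ with $a_k<v_*$. For $k\ge1$ it equals $\{\gamma\le a_{k-1}\}$, so $\gamma(a_k)=a_{k-1}$ by continuity. This gives the first claims. Now set $\psi(t)=at$ on $[0,1]$ and $\psi(t)=\gamma^{-1}(\psi(t-1))$ on $[1,N-1]$, with the inverse taken on $[a,v_*]$. $\square$

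The main deterministic result follows.

**Theorem 1.** *For system (3) and an integer $m\ge1$, the following are equivalent.*

*(i) The system is fixed-time stable on $\mathcal D$ and $m_0\le m$.*

*(ii) There are a scalar nilpotent $\gamma$ and continuous $V_1,\dots,V_m:\mathcal D\to\mathbb R_+$, vanishing at the origin and with $V_1$ positive definite, such that for all $y\in\mathcal D$*

$$V_i(F(y))\le V_{i+1}(y)\quad(1\le i<m),\qquad V_m(F(y))\le\gamma(V_1(y)).\tag{8}$$

*(iii) There are a nilpotent $\Gamma$ and a continuous positive definite $V:\mathcal D\to\mathbb R_+^m$ with $V(F(y))\le\Gamma(V(y))$ on $\mathcal D$.*

*Under (ii),*

$$K(y)\le\kappa(y):=\min_{1\le i\le m}\{i-1+m\,\tau(V_i(y))\}\le mN_\gamma.\tag{9}$$

*Under (i), for any $0<r_1<1<r_2$ and all sufficiently small $\alpha$, the functions in (ii) can be chosen with $\gamma=\gamma_\alpha$, with equality in (8), and with $\kappa=K$ on $\mathcal D$.*

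**Proof.** We first prove (9) and then close the cycle of implications.

*Part 1: the bound (9).* Note that $\kappa(y)=0$ exactly when $y=0$. Let $y\neq0$, and let $i$ attain the minimum in (9).

- If $i\ge2$, every point $y^+$ with $V_{i-1}(y^+)\le V_i(y)$ satisfies $\kappa(y^+)\le\kappa(y)-1$.
- If $i=1$, then by (4) every point $y^+$ with $V_m(y^+)\le\gamma(V_1(y))$ satisfies $\kappa(y^+)\le m-1+m(\tau(V_1(y))-1)=\kappa(y)-1$.

Taking $y^+=F(y)$ and iterating proves (9).

*Part 2: (ii) implies (iii).* Take $V=(V_1,\dots,V_m)$ and $\Gamma(v)=(v_2,\dots,v_m,\gamma(v_1))$. The map $\Gamma^m$ applies $\gamma$ to each coordinate, so $\Gamma$ is nilpotent.

*Part 3: (iii) implies (i).* By monotonicity, $V(F^k(y))\le\Gamma^k(V(y))$. Hence $K\le N_\Gamma$, and Remark 1 gives fixed-time stability. Take $\varepsilon$ from Lemma 1. For $y$ near the origin, continuity gives $V(F^k(y))\le\varepsilon\mathbf 1$ for all $k<m$. The lemma then gives $F^m(y)=0$.

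*Part 4: (i) implies (ii).* Put $G=F^m$. Choose $q\ge1$ with $G^q\equiv0$. Choose $\delta>0$ such that the ball $\|y\|\le\delta$ lies in $\mathcal D$ and $G$ vanishes on it. Define

$$\phi(y)=\min\{1,\|y\|/\delta\},\qquad U(y)=\sum_{j=0}^{q-1}\phi(G^j(y)).$$

Then $U$ is continuous and positive definite, $U\le q$, and $U\circ G=U-\phi$. If $\phi(y)<1$, then $G(y)=0$ and $U(y)=\phi(y)<1$. Hence $U\circ G=[U-1]_+$ everywhere.

Let $\alpha\le1/(q+1)$, so that $q\le N_\alpha-1$ by (6). With $\psi$ from Lemma 2 for $\gamma_\alpha$, put $V_i=\psi\circ U\circ F^{i-1}$. By (7), all of (8) holds with equality, and $\gamma_\alpha^j(V_i(y))=V_1(F^{mj+i-1}(y))$.

Write $K(y)=mj+i-1$ with $1\le i\le m$. Then $\tau(V_i(y))\le j$, so $\kappa(y)\le K(y)$. Part 1 gives the reverse inequality. $\square$

**Remark 2.** A continuous system is thus fixed-time stable if and only if (8) can be satisfied for some $m$. The least such $m$ is $m_0$, however large the global settling time is. A single continuous function, as in [4], [8], can only certify systems that vanish near the origin, and by Part 4 it certifies every fixed-time stable system of that kind. Radial unboundedness has to be dropped for this, since for $m=1$ it forces $F$ to be bounded [9, Prop. 3]. Part 1 uses no continuity, so (9) also holds for discontinuous $F$.

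For linear systems, the lower bound on $m$ does not even require an order-preserving comparison map.

**Proposition 1.** *Let $F$ be a linear map on $\mathbb R^n$ with $F^d=0\ne F^{d-1}$. Let $\Gamma:\mathbb R_+^m\to\mathbb R_+^m$ be any map such that every nonnegative sequence with $v(k+1)\le\Gamma(v(k))$ reaches zero. If a continuous positive definite $V:\mathbb R^n\to\mathbb R_+^m$ satisfies $V\circ F\le\Gamma\circ V$, then $m\ge d$.*

**Proof.** Restricting to a Jordan block, assume $F(y)=(y_2,\dots,y_d,0)$ on $\mathbb R^d$.

First, $\operatorname{supp}V(F(y))\ne\operatorname{supp}V(y)$ for all small $y\ne0$. Otherwise there are $y^{(j)}\to0$ for which both supports equal one nonempty set. Along a subsequence,

$$V(y^{(j+1)})\le V(F(y^{(j)}))\le\Gamma(V(y^{(j)})),$$

which gives a sequence that never reaches zero.

Next, choose small positive numbers $t_1,t_2,\dots$ successively. For $i_1<\dots<i_j$ and $j\le d$, put

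$$S(i_1,\dots,i_j)=\operatorname{supp}V(t_{i_1},\dots,t_{i_j},0,\dots,0).$$

By continuity, each $t_l$ can be taken so small that $S(i_1,\dots,i_j)\subseteq S(i_1,\dots,i_j,l)$ for the finitely many tuples with $i_j<l$ and $j<d$. By Ramsey's theorem, there is an infinite set of indices on which $S(i_1,\dots,i_j)=S_j$ depends only on $j$. Then $\emptyset=S_0\subseteq\dots\subseteq S_d$. Since $F$ deletes the first entry of a tuple, the first step shows that each inclusion is strict. Hence $m\ge d$. $\square$

## III. Sharp Settling Time for the Two-power Condition

This section evaluates the constant in (9) for condition (1).

**Theorem 2.** *Let $C=\frac1{1-r_1}+\frac1{r_2-1}$. The largest settling time among systems satisfying (1) with a positive definite $V$ is $N_\alpha$. For all parameter values, $N_\alpha\le\lceil C/\alpha\rceil$. For fixed $r_1,r_2$ and $\alpha\to0$,*

$$N_\alpha=C\Big(\frac1\alpha-\frac12\ln\frac1\alpha\Big)+O(1).\tag{10}$$

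**Proof.** The bound $K\le N_\alpha$ is (9) with $m=1$. It is attained by $F(y)=[\,|y|-h(|y|)\,]_+$ and $V(y)=|y|$ at $y=v_*$.

Let $v_k=\gamma_\alpha^k(v_*)$. For $k\le N_\alpha-2$ we have $v_k-v_{k+1}=h(v_k)$. Since $h$ is increasing, $\int_{v_{k+1}}^{v_k}dv/h(v)\ge1$. Summing gives

$$N_\alpha-1<\int_0^\infty\frac{dv}{h(v)}=\frac C\alpha,$$

which proves the second claim.

For (10), let $r\in\{r_1,r_2\}$ and $z=v^{1-r}/\alpha$. For $z>1$, the step $v\mapsto v-\alpha v^r$ becomes $z^+=z(1-1/z)^{1-r}$. By Bernoulli's inequality, it raises $z$ by at least $r_2-1$ if $r=r_2$, and lowers $z$ by at least $1-r_1$ if $r=r_1$.

For $z\ge\min\{2,r_2\}$, with constants independent of $\alpha$,

$$z^+=z-(1-r)-\frac{r(1-r)}{2z}+O(z^{-2}),\qquad\ln z^+=\ln z-\frac{1-r}z+O(z^{-2}).$$

Therefore $H_r(z)=(z-\frac r2\ln z)/(1-r)$ satisfies

$$H_r(z^+)=H_r(z)-1+O(z^{-2}).\tag{11}$$

Because $z$ moves monotonically by at least $|1-r|$ per step, the errors in (11) sum to $O(1)$.

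Let $\alpha$ be small, so that $v_*>1$, and let $l$ be the first index with $v_l\le1$. Then $v_l\ge\gamma_\alpha(1)=1-\alpha$. During the first $l$ steps $r=r_2$, and $z$ moves from $r_2$ to $1/\alpha+O(1)$. By (11),

$$l=\frac1{r_2-1}\Big(\frac1\alpha-\frac{r_2}2\ln\frac1\alpha\Big)+O(1).$$

Afterwards $r=r_1$, and the corresponding $z$ starts at $1/\alpha+O(1)$. Its first value not exceeding 2 lies in $(1,2]$. By (11), this value is reached after

$$\frac1{1-r_1}\Big(\frac1\alpha-\frac{r_1}2\ln\frac1\alpha\Big)+O(1)$$

steps. After $O(1)$ further steps $z\le1$, that is, $v\le a$, and the next value is zero. Adding the counts and using $\frac{r_1}{1-r_1}+\frac{r_2}{r_2-1}=C$ proves (10). $\square$

**Remark 3.** The quantity $C/\alpha$ is the continuous-time estimate of [2]. By (10), the DT worst case is smaller than it by a term of order $\ln(1/\alpha)$.

## IV. Characterization of Fixed-time Stability in Probability for Stochastic Discrete-time Systems

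Now let

$$y(k+1)=F(y(k),\nu(k)),\tag{12}$$

where the $\nu(k)$ are independent copies of a random vector $\nu$. The map $F$ is Borel, takes values in $\mathcal D$, is continuous in $y\in\mathcal D$, and satisfies $F(0,\cdot)=0$. This includes the model $F=f(y)+g(y)\nu$ of [4]. Let $K=\inf\{k\ge0:y(k)=0\}$.

**Definition 4** *(Fixed-time stability in probability [4]).* System (12) is fixed-time stable in probability on $\mathcal D$ if $\sup_{y\in\mathcal D}\mathbb E_yK<\infty$ and, for each $\varepsilon>0$, $\mathbb P_y(\sup_k\|y(k)\|>\varepsilon)\to0$ as $y\to0$.

**Remark 4.** For a fixed noise sequence, $y(k)$ is continuous in $y(0)$. Hence, for all $j$ and $\varepsilon>0$,

$$\mathbb P_y\big(\max_{k\le j}\|y(k)\|>\varepsilon\big)\to0\quad\text{as }y\to0.\tag{13}$$

Since $\mathbb P_y(K>j)\le\mathbb E_yK/j$, the first requirement of Definition 4 implies the second.

We use Foster's bound [10] in the following form. If $\Lambda\ge0$ is bounded and Borel, then

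$$\mathbb E\Lambda(F(y,\nu))\le\Lambda(y)-1\ \text{ for all }y\ne0\quad\Longrightarrow\quad\mathbb E_yK\le\Lambda(y).\tag{14}$$

It follows by summing $\mathbb P_y(K>k)\le\mathbb E_y\Lambda(y(k))-\mathbb E_y\Lambda(y(k+1))$ over $k$.

The next theorem is the stochastic counterpart of Theorem 1.

**Theorem 3.** *For system (12) and an integer $m\ge1$, the following are equivalent.*

*(i) The system is fixed-time stable in probability on $\mathcal D$, and*

$$\liminf_{y\to0}\mathbb P_y(K\le m)>0.\tag{15}$$

*(ii) There are $p\in(0,1]$, a scalar nilpotent $\gamma$, and continuous $V_1,\dots,V_m:\mathcal D\to\mathbb R_+$, vanishing at the origin and with $V_1$ positive definite, such that for all $y\in\mathcal D$*

$$\begin{aligned}&\mathbb P\big(V_i(F(y,\nu))\le V_{i+1}(y)\big)\ge p\quad(1\le i<m),\\&\mathbb P\big(V_m(F(y,\nu))\le\gamma(V_1(y))\big)\ge p.\end{aligned}\tag{16}$$

*Under (ii),*

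$$\mathbb E_yK\le\sum_{j=1}^{mN_\gamma}p^{-j}.\tag{17}$$

*Under (i), one can take $\gamma=\gamma_\alpha$ with any $0<r_1<1<r_2$ and any sufficiently small $\alpha$.*

*Moreover, (15) is necessary for general vector inequalities. Let $\Gamma$ be nilpotent and let $V:\mathcal D\to\mathbb R_+^m$ be continuous and positive definite. If $\mathbb P(V(F(y,\nu))\le\Gamma(V(y)))\ge p$ on $\mathcal D$, the lower limit in (15) is at least $p^m$. If $\mathbb EV(F(y,\nu))\le\Gamma(V(y))$ on $\mathcal D$, it equals 1.*

By Markov's inequality, every system that is fixed-time stable in probability satisfies (15) for some $m$. Thus (16) characterizes this property, and the least number of functions is the least $m$ satisfying (15).

**Proof.** *Part 1: (ii) implies (i).* Define $\kappa$ by (9) and put $L=mN_\gamma$. At each $y\ne0$, Part 1 of the proof of Theorem 1 uses only one of the $m$ inequalities. Hence

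$$\mathbb P\big(\kappa(F(y,\nu))\le\kappa(y)-1\big)\ge p,\qquad y\ne0.\tag{18}$$

The numbers $w_k=\sum_{j=L-k+1}^Lp^{-j}$, $0\le k\le L$, increase from $w_0=0$ and satisfy $pw_{k-1}+(1-p)w_L=w_k-1$. Since $\kappa\le L$, (14) applies to $\Lambda(y)=w_{\kappa(y)}$ and gives (17).

Near the origin, $\gamma(V_1(y))=0$ by Lemma 1, so $\kappa(y)\le m$. Then (18) gives $\mathbb P_y(K\le m)\ge p^m$.

*Part 2: (i) implies (ii).* By (15) and Markov's inequality, there are $c\in(0,\frac12]$, an integer $q\ge1$ and a ball $B=\{\|y\|\le\delta\}\subset\mathcal D$ such that

$$\mathbb P_y(K\le m)\ge c\ \text{ on }B,\qquad\mathbb P_y(K\le mq)\ge c\ \text{ on }\mathcal D.$$

Fix $p>0$ with $2pmq<c$, and define the Borel sets

$$Z_0=\{0\},\qquad Z_{k+1}=\{y:\mathbb P(F(y,\nu)\in Z_k)\ge2p\}.$$

Conditioning on the first step shows, by induction, that $\mathbb P_y(K\le k)\le2pk$ for $y\notin Z_k$. Therefore

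$$B\subseteq Z_m,\qquad Z_{mq}=\mathcal D.\tag{19}$$

To pass from these sets to continuous functions, we average quantiles. For bounded continuous $f:\mathcal D\to\mathbb R_+$, put

$$Q_sf(y)=\min\{t:\mathbb P(f(F(y,\nu))\le t)\ge s\},\qquad Qf(y)=\frac1p\int_p^{2p}Q_sf(y)\,ds.$$

The operator $Q$ has four properties.

(a) $Qf$ is continuous, and $0\le Qf\le\sup f$. Indeed, if $y_j\to y$, then $f(F(y_j,\nu))\to f(F(y,\nu))$ pointwise, and hence in distribution. The quantiles then converge at each continuity point of the limiting quantile function [17, Lemma 21.2], so for almost every $s$. Bounded convergence gives $Qf(y_j)\to Qf(y)$.

(b) $Q$ is order-preserving, $Q(f+t)=Qf+t$ for constants $t\ge0$, and $Qf(0)=f(0)$.

(c) $\mathbb P(f(F(y,\nu))\le Qf(y))\ge p$, because $Qf\ge Q_pf$.

(d) If $f=0$ on $Z_k$, then $Qf=0$ on $Z_{k+1}$, because $Qf\le Q_{2p}f$.

Let $f_0(y)=q\min\{1,\|y\|/\delta\}$ and $f_j=Q^{mj}f_0$. By (d) and (19), $f_1=0$ on $B$ and $f_q\equiv0$. Define

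$$U=\min_{0\le j\le q}(j+f_j).$$

This function is continuous and positive definite, and $U\le q$. Applying $Q^m$ to $U\le j-1+f_{j-1}$ gives

$$Q^mU\le j-1+f_j,\qquad1\le j\le q.$$

On $B$, the case $j=1$ gives $Q^mU=0$. Outside $B$ we have $f_0=q=q+f_q$, so the minimum defining $U$ is attained at some $j\ge1$, and $Q^mU\le U-1$. Hence

$$Q^mU\le[U-1]_+\quad\text{on }\mathcal D.\tag{20}$$

Let $\alpha\le1/(q+1)$, take $\psi$ from Lemma 2 for $\gamma_\alpha$, and set $V_i=\psi\circ(Q^{i-1}U)$. Since $\psi$ is increasing, (c) gives the first line of (16). By (20) and (7), $\psi\circ(Q^mU)\le\gamma_\alpha\circ V_1$, so (c) also gives the second line.

*Part 3: vector inequalities.* Under either hypothesis, at every $y$,

$$\operatorname{supp}V(F(y,\nu))\subseteq\operatorname{supp}\Gamma(V(y))$$

with probability at least $p$. In the second case this holds with $p=1$, since a nonnegative variable with zero mean vanishes almost surely. By the Markov property, the inclusion holds at each of the first $m$ steps with probability at least $p^m$.

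Take $\varepsilon$ from Lemma 1. By (13), the probability that $V(y(k))\le\varepsilon\mathbf 1$ for all $k<m$ tends to 1 as $y\to0$. On the intersection of the two events, Lemma 1 gives $y(m)=0$. $\square$

We now turn to the inequality in expectation used in [4, Thm. 3]. Call an admissible rate *convex-concave* if, for some $b\in[a,v_*]$, it is convex on $[a,b]$ and concave on $[b,v_*]$. The rate $\gamma_\alpha$ has this property with $b=1$.

Let $N=N_\gamma$, take $a_0,\dots,a_{N-1}$ from Lemma 2, and put $a_N=v_*$ and $I_k=[a_k,a_{k+1}]$. Since $\gamma(I_k)\subseteq I_{k-1}$, we can define $W$ recursively by

$$W(v)=v/a\ \text{ on }I_0,\qquad W=1+\operatorname{cav}_{I_k}(W\circ\gamma)\ \text{ on }I_k\quad(1\le k\le N-1),\tag{21}$$

and $W(v)=W(v_*)$ for $v>v_*$. Here $\operatorname{cav}_If$ is the least concave majorant of $f$ on $I$.

For a continuous nondecreasing $f$, this majorant is continuous and nondecreasing. It agrees with $f$ at the endpoints and is affine on each interval where it exceeds $f$. Consequently $W$ is continuous and nondecreasing, with $W(a_k)=k$ for $k\le N-1$ and $W(v_*)=1+W(M)$.

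**Theorem 4.** *Let $\gamma$ be a convex-concave admissible rate, and put $T_\gamma=2+W(M)$. Suppose that a Borel positive definite $V:\mathcal D\to\mathbb R_+$ satisfies*

$$\mathbb EV(F(y,\nu))\le\gamma(V(y)),\qquad y\in\mathcal D.\tag{22}$$

*Then (12) is fixed-time stable in probability, and*

$$\sup_y\mathbb E_yK\le T_\gamma,\qquad N_\gamma<T_\gamma\le N_\gamma+1.\tag{23}$$

*The constant $T_\gamma$ is the least bound valid in all dimensions, even for $V(y)=\|y\|$ and $F=f(y)+g(y)\nu$ with bounded zero-mean noise.*

**Proof.** *Part 1: $W$ is concave.* By construction $W$ is concave on each $I_k$, and its constant continuation preserves concavity at $v_*$. It remains to check the junctions $a_1,\dots,a_{N-1}$. We do so in increasing order, using two observations.

(A) Suppose that $W$ is affine on $I_{k-1}$, with slope $\sigma$. Since $\gamma$ is 1-Lipschitz, $W(\gamma(v))\le k-1+\sigma(v-a_k)$ on $I_k$. The majorant obeys the same bound. So the right slope of $W$ at $a_k$ is at most $\sigma$, and $W$ is concave near $a_k$.

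(B) Suppose that $a_k>b$, that $W=1+W\circ\gamma$ near $a_k$, and that $W$ is concave near $a_{k-1}$. Then $W$ is concave near $a_k$, because a nondecreasing concave function of a concave function is concave.

Let $j\ge1$ be the largest index in $\{1,\dots,N-1\}$ with $a_j\le b$. For $1\le k<j$, induction shows that $W\circ\gamma$ is convex on $I_k$, so that $W$ is affine on $I_k$. Hence (A) covers $a_1,\dots,a_j$.

Suppose $j<N-1$. For $k>j$, the function $W\circ\gamma$ is concave on $I_k$, so $W=1+W\circ\gamma$ there. On $I_j$, the function $f=W\circ\gamma$ is convex up to $b$ and concave afterwards.

We claim that a maximal interval $(s,t)$ on which $\operatorname{cav}_{I_j}f>f$ must have $s=a_j$. Let $\ell$ be the affine function equal to the majorant on $[s,t]$. Then $\ell\ge f$ on $I_j$, with equality at $s$ and $t$. Concavity of $f$ on $[b,a_{j+1}]$ forces $s<b$. If $s>a_j$, the convex function $f-\ell$ has an interior maximum 0 on $[a_j,b]$ and therefore vanishes there. This contradicts $f<\ell$ on $(s,t)$.

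So either $W$ is affine on $I_j$, or $W=1+W\circ\gamma$ near $a_{j+1}$. Accordingly (A) or (B) covers $a_{j+1}$, and (B) covers all later junctions.

*Part 2: the upper bound.* Put $\Lambda(0)=0$ and $\Lambda(y)=1+W(V(y))$ for $y\ne0$. If $0<V(y)\le a$, then (22) gives $F(y,\nu)=0$ almost surely, so $\mathbb E\Lambda(F(y,\nu))=0\le\Lambda(y)-1$. If $V(y)>a$, then Jensen's inequality, (22) and (21) give

$$\mathbb E\Lambda(F(y,\nu))\le1+W(\gamma(V(y)))\le W(V(y))=\Lambda(y)-1.$$

By (14), $\mathbb E_yK\le1+W(v_*)=T_\gamma$, and Remark 4 gives fixed-time stability in probability. Since $a_{N-2}<M\le a_{N-1}$ and $W$ is concave and nondecreasing, $N-2<W(M)\le N-1$. This proves (23).

*Part 3: optimality.* Fix $\varepsilon>0$ and write $u(x)=2+W(\gamma(x))$. Starting from $X_{N-1}=\{v_*\}$, we construct finite sets $X_k\subset(a_k,a_{k+1}]$ for $k=N-1,\dots,1$. To each $x\in X_k$ we attach a positive random variable $\xi_x$ with at most two values and mean $\gamma(x)\in(a_{k-1},a_k]$.

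Let $k\ge2$. The value of a least concave majorant at a point is the average of the function under some law that has at most two atoms and has that point as its mean. Apply this to (21) on $I_{k-1}$ at $\gamma(x)$. If an atom equals $a_{k-1}$, move it slightly to the right and adjust the weights to keep the mean. This gives $\xi_x\in(a_{k-1},a_k]$ with

$$1+\mathbb Eu(\xi_x)\ge u(x)-\varepsilon.\tag{24}$$

Let $X_{k-1}$ be the set of all values of these variables.

For $x\in X_1$, choose $0<\eta<\min\{\gamma(x),a\varepsilon,v_*-a\}$. Let $\xi_x=a+\eta$ with probability $(\gamma(x)-\eta)/a$, and $\xi_x=\eta$ otherwise.

List the points of all the $X_k$ as $x_1,\dots,x_n$. Put $\nu_i=\xi_{x_i}/\gamma(x_i)-1$, taken independent. These variables are bounded, have zero mean, and exceed $-1$. Choose continuous $\chi_i:\mathbb R_+\to[0,1]$ with disjoint supports and $\chi_i(x_i)=1$. With a unit vector $e\in\mathbb R^n$, define

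$$F(y,\nu)=\gamma(\|y\|)\Big(1+\sum_{i=1}^n\chi_i(\|y\|)\nu_i\Big)e.\tag{25}$$

This system has the required form and satisfies (22) with equality for $V=\|y\|$. It moves from $x_ie$ to $\xi_{x_i}e$.

From a state of norm $a+\eta$ the next state is nonzero, so $K\ge2$. For $x\in X_1$ this gives

$$\mathbb E_{xe}K\ge2+(\gamma(x)-\eta)/a\ge u(x)-\varepsilon.$$

By (24) and induction, $\mathbb E_{xe}K\ge u(x)-k\varepsilon$ for $x\in X_k$. Since $u(v_*)=T_\gamma$ and $\varepsilon$ is arbitrary, no smaller bound is valid. $\square$

**Remark 5.** The trajectories used in Part 3 stay in $\|y\|\le v_*$. For $\gamma=\gamma_\alpha$, one may therefore replace $\gamma(v)$ in (25) by $[v-h(v)]_+$. Thus $T_{\gamma_\alpha}$ is also the exact worst case under the hypotheses of [4, Thm. 3]. It is at most $\lceil C/\alpha\rceil+1$ and has the expansion (10).

The proof in [4] bounds the stochastic settling time by that of the deterministic comparison system. The strict inequality in (23) shows that this step fails, although the stability conclusion is correct.

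## V. Illustrative Examples

**Example 1** *(Settling time under the two-power condition).* Table I uses the first three parameter sets of [4, Table I], where $\alpha=\alpha'^2$.

**Table I.** Upper bounds on the settling time under (1).

| $\alpha$ | $r_1$ | $r_2$ | Reported in [4] | $\lceil C/\alpha\rceil$ |
|---|---|---|---|---|
| 0.16 | 0.2 | 1.2 | 59601 | 40 |
| 0.49 | 0.9 | 1.1 | 2558 | 41 |
| 0.09 | 0.6 | 1.3 | 34002 | 65 |

Expression (2) can also be too small. For $\alpha=0.1$, $r_1=0.5$ and $r_2=11$ it equals 5, whereas $N_\alpha\ge10$ by (6).

**Example 2** *(The bounds (9) and (17) are attained).* Let $\gamma$ be admissible and $N=N_\gamma$. On $\mathbb R^m$, put

$$F_1(y)=(y_2,\dots,y_m,\gamma(|y_1|)),\qquad V_i(y)=\|F_1^{i-1}(y)\|_\infty.$$

Then (8) holds with equality, $m_0=m$, and $K(v_*\mathbf 1)=mN$. For $m\ge2$, the scalar conditions of [4], [8] cannot certify this system.

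Next let $\eta=\gamma^{N-1}(v_*)>0$ and $F_0(y)=v_*\min\{1,\|y\|_\infty/\eta\}\mathbf 1$. At each step, apply $F_1$ with probability $p$ and $F_0$ otherwise. Then (16) holds. From $v_*\mathbf 1$, the settling time is the waiting time for $mN$ consecutive applications of $F_1$. Its mean is the right-hand side of (17).

**Example 3** *(Inequalities in expectation are not necessary).* Let $y(k+1)=y(k)+y(k)\nu(k)$ on $\mathbb R$, with $\nu=\pm1$ equally likely. Condition (16) holds with $m=1$, $V_1=|y|$, $\gamma\equiv0$ and $p=\frac12$. For $y\ne0$, (17) gives the exact value $\mathbb E_yK=2$.

However, $\mathbb P_y(K\le m)=1-2^{-m}<1$ for all $m$ and all $y\ne0$. By Theorem 3, no continuous positive definite $V$, with any finite number of components, satisfies $\mathbb EV(F(y,\nu))\le\Gamma(V(y))$ for a nilpotent $\Gamma$.

**Example 4** *(The exact cost of noise).* Let $\alpha=r_1=\frac12$ and $r_2=2$. Then $a_1=\frac14$, $a_2=\frac{3+\sqrt5}8$, $v_*=1$ and $M=\frac12$, so the deterministic worst case is $N_\alpha=3$. The function $W$ is affine on $[a_1,a_2]$. The stochastic worst case is therefore

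$$T_{\gamma_\alpha}=3+\frac{M-a_1}{a_2-a_1}=\frac{5+\sqrt5}2\approx3.618.$$

## VI. Conclusion

For DT systems that are continuous in the state, fixed-time stability and fixed-time stability in probability are each equivalent to a finite cycle of one-step inequalities among continuous Lyapunov functions. The behavior near the origin determines the least length of the cycle. In the deterministic case, the functions can be chosen to reproduce the settling time exactly. The stochastic converse gives a finite bound, which need not be tight for a given system. Under the two-power condition, the worst-case settling time and the worst-case expected settling time have both been determined, and they differ by at most one step. Extending these characterizations to systems with deterministic perturbations is left for future work.
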